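# An $n^{2/5}$ Law for the Number of Steps in Orthogonal Distance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Boggs, Byrd and Schnabel showed that a Levenberg-Marquardt step for orthogonal distance regression (ODR) costs the same order of work as one for ordinary least squares. We ask how the number of steps depends on the number $n$ of data points. We take a smooth model of polynomial growth, independent data with a common continuous density and finite moments, and a nondegenerate limiting fit. Suppose that the data can reach a point whose nearest point on the fitted surface is degenerate, and that such degeneracies are simple cusps confined to a bounded region. Then the Gauss-Newton spectral gap at the solution, multiplied by $n^{2/5}$, has a Weibull limit law of shape $5/2$. The exponent is the same for any number of variables. From the worst nearby starting point, order $n^{2/5}$ accepted steps are necessary and sufficient to halve the excess sum of squares, even with the best trust regions and scalings. For curves we also obtain a polynomial lower bound from starting points at a small fixed distance. A damped method that recomputes the nearest points exactly has a rate independent of $n$, down to a vanishing tolerance. The assumptions hold for a parabola with normal errors of any sufficiently small variance.

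> *One step costs little more, we know,*
> *Than one of plain least squares;*
> *But who has stopped to count the steps*
> *That make the flight of stairs?*

## 1. Introduction

When a model is fitted to points whose coordinates are all in error, every point brings unknowns of its own. Boggs, Byrd and Schnabel [BogBS85] showed that these unknowns need not raise the order of the work in a trust region step, and their algorithm became the basis of ODRPACK [BogDBS89]. Whether ODR is as cheap as ordinary least squares (OLS) then depends on the number of steps. In OLS large samples help: for a correct model with additive errors, the Gauss-Newton convergence factor tends to zero as $n$ grows (see, e.g., [Jen69], [Osb07]). In this paper we show that in ODR large samples can hurt, and we determine by how much.

Section 2 describes the algorithms and reduces the count of steps to a geometric quantity. Section 3 contains the large sample analysis. Section 4 verifies the assumptions for two examples and discusses the limits of the results.

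Let the data be $z_i=(x_i,y_i)\in R^m\times R$, and let the model be $y=f(x;\beta)$ with $\beta\in R^p$. We use the weighting of [BogBS85, (3.1)], in which the corrections $\delta_i$ to the $x_i$ carry a fixed weight $\sigma$. Replacing $x$ by $\sigma x$ makes this weight 1. With $u_i=x_i+\delta_i$ and $\eta=(\beta,u_1,\dots,u_n)$, the problem is to minimize

$$F(\eta)=\tfrac12\|G(\eta)\|^2=\sum_{i=1}^n\phi(u_i,\beta,z_i),\qquad \phi(u,\beta,z)=\tfrac12\left[(f(u;\beta)-y)^2+\|u-x\|^2\right].$$

A global minimizer of $\phi(\cdot,\beta,z)$ is called a *foot point* of $z$.

Consider a point at the center of curvature of the vertex of a parabola. Its squared distance to the curve has a quartic minimum, whereas the Gauss-Newton model sees a quadratic one. For data near that center, the steps in $u_i$ are therefore much too short. A large sample contains such data whenever the density is positive there.

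Under assumptions (A1)–(A3) of Section 3, this effect determines the local rate. The gap $\theta$, which is the smallest eigenvalue of the Hessian relative to the Gauss-Newton matrix at the solution, satisfies

$$\Pr(n^{2/5}\theta>t)\to\exp(-\Lambda t^{5/2})$$

(Theorem 3.5). The local worst case number of steps per halving has order $n^{2/5}$ (Corollary 3.6). Theorems 3.7 and 3.8 concern a start with slightly wrong parameters and exact foot points. For curves, and in the ranges stated there, reducing the excess sum of squares by a factor $\epsilon$ takes at least order $\epsilon^{-2/3}$ Levenberg-Marquardt steps. It takes $O(\log(1/\epsilon))$ steps if the foot points are recomputed each time.

We know of no earlier determination of these rates. The local theory of [BogBS85, Theorem 3.5] requires small residuals, and Chernov's results on related fitting schemes [Che07] require small noise. The role of curvature in Gauss-Newton convergence is classical [RamW77], and Wang, Pottmann and Liu [WanPL06] discuss it for curve fitting. Breiding and Vannieuwenhoven [BreV21] identify our $1/\lambda$ below as the condition number of a foot point. Ruhe and Wedin [RuhW80] found comparable asymptotic rates for separated and unseparated Gauss-Newton methods. In our setting the two differ by an unbounded factor as $n$ grows.

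Our tools also have precedents. Estimating condition numbers by volumes near ill-posed inputs is the method of [Dem88] and [BurCL08]. The cusp scaling in Lemma 3.1 is the one behind the $-7/2$ power law for velocity gradients in Burgers turbulence [EKMS97]. Lemma 3.3 is a Bahadur-type expansion in the spirit of [Nie92]. An additional difficulty here is that the critical region has width $n^{-3/5}$, while the fitted surface fluctuates by $n^{-1/2}$ and depends on the same data.

## 2. The Algorithms

Let $\mathcal A(\eta)=G'(\eta)^TG'(\eta)$. A Levenberg-Marquardt step $d=(s,t_1,\dots,t_n)$ solves

$$(\mathcal A(\eta)+\alpha Z^TZ)\,d=-\nabla F(\eta),\tag{2.1}$$

where $\alpha\ge0$ and $Z$ is nonsingular. Fix $\nu\in(0,\frac12)$. The step is *accepted* if it achieves the fraction $\nu$ of the predicted reduction, that is, if

$$F(\eta)-F(\eta+d)\ge\nu\left(\tfrac12d^T\mathcal A(\eta)d+\alpha\|Zd\|^2\right).\tag{2.2}$$

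The test in [BogBS85] uses unsquared norms and the threshold $0.001$. It implies (2.2) with $\nu=0.0005$.

Let $\hat\eta$ be a local minimizer at which $\mathcal A=\mathcal A(\hat\eta)$ and $\mathcal H=\nabla^2F(\hat\eta)$ are positive definite. Define the *excess* $E(\eta)=F(\eta)-F(\hat\eta)$ and the *gap*

$$\theta=\min_{e\ne0}\frac{e^T\mathcal He}{e^T\mathcal Ae}.$$

The derivative of the Gauss-Newton map at $\hat\eta$ is $I-\mathcal A^{-1}\mathcal H$, and its largest eigenvalue is $1-\theta$.

Let $N$ be the least integer such that, from every point of some neighborhood of $\hat\eta$, some sequence of at most $N$ accepted steps halves $E$. Both $\alpha$ and $Z$ may be chosen freely at each step. A lower bound on $N$ therefore applies to every trust region and scaling rule that enforces (2.2).

**Proposition 2.1.** We have $N\ge\nu/(12\theta)$. If some $Z$ satisfies $\mathcal A\preceq Z^TZ$ and $\theta'Z^TZ\preceq\mathcal H\preceq Z^TZ$ with $\theta'>0$, then $N\le1+2/\theta'$.

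**Proof.** Let $e$ attain $\theta$, with $\|e\|_{\mathcal A}=1$. Start at $\hat\eta+\epsilon e$ and let $\epsilon\to0$. The initial excess is $E_0=(\theta/2+o(1))\epsilon^2$.

By (2.1), $d^T\mathcal A(\eta)d\le-\nabla F^Td$, so $\|d\|=O(\|\eta-\hat\eta\|)$ uniformly in $\alpha$ and $Z$. Since $F$ does not increase and $\mathcal H\succ0$, all iterates stay within $O(\epsilon)$ of $\hat\eta$. We may therefore join groups of at most $N$ steps, each halving $E$, into a sequence converging to $\hat\eta$.

By (2.2) and the Cauchy-Schwarz inequality, group $j=0,1,\dots$ has $\mathcal A$-length at most $(1+o(1))(2^{1-j}NE_0/\nu)^{1/2}$. The total length is at least $\epsilon$. Hence $N\theta/\nu\ge(1-2^{-1/2})^2>1/12$.

For the upper bound take $\alpha=1$. The actual reduction is

$$d^T(\mathcal A+Z^TZ-\tfrac12\mathcal H)d+o(\|d\|^2),$$

so (2.2) holds near $\hat\eta$. The matrix $(\mathcal A+Z^TZ)^{-1}\mathcal H$ is self-adjoint in the $\mathcal H$ inner product, with eigenvalues in $[\theta'/2,1]$. Near $\hat\eta$ each step thus multiplies $E$ by at most $(1-\theta'/2)^2+o(1)\le1-\theta'/2$. ∎

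We next relate $\theta$ to the individual points. At a stationary point $u$ of $\phi(\cdot,\beta,z)$ let

$$A=I+f_uf_u^T,\qquad H=\phi_{uu}=A+(f-y)f_{uu},$$

and let $\lambda(u,\beta,z)$ be the smallest eigenvalue of $A^{-1}H$. Geometrically, $1-\lambda$ is the distance from $z$ to $(u,f(u;\beta))$ times the largest principal curvature toward $z$. When $H\succ0$, put

$$L=H^{-1}\phi_{u\beta},\qquad K=\phi_{\beta\beta}-\phi_{\beta u}H^{-1}\phi_{u\beta}.$$

A subscript $i$ denotes evaluation at $(\hat u_i,\hat\beta,z_i)$, and $\lambda_{\min}=\min_i\lambda_i$. Let $W_i$ bound both $1+\|\nabla f\|^2$ and $\|\nabla^2\phi\|$ there, with derivatives taken in $(u,\beta)$. Then the diagonal matrix defined by

$$Z_0^2=\mathrm{diag}\Big\{\big(\textstyle\sum_iW_i\big)I_p,\ W_1I_m,\dots,W_nI_m\Big\}$$

satisfies $\mathcal A\preceq Z_0^2$ and $\mathcal H\preceq Z_0^2$.

**Proposition 2.2.** Let $\hat\eta$ be a stationary point with $\mathcal A\succ0$, $\lambda_{\min}>0$, and $\sum_iK_i\succeq kI$ for some $k>0$. Put $R=k^{-1}\sum_iW_i(1+W_i^2/\lambda_i^2)$. Then $\mathcal H\succ0$,

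$$\lambda_{\min}^{-1/2}\le\theta^{-1/2}\le\lambda_{\min}^{-1/2}+R^{1/2},\tag{2.3}$$

and

$$\mathcal H\succeq\big[(\max_iW_i/\lambda_i)^{1/2}+R^{1/2}\big]^{-2}Z_0^2.\tag{2.4}$$

**Proof.** For $e=(s,t_1,\dots,t_n)$ put $\tau_i=t_i+L_is$. Completing squares gives

$$e^T\mathcal He=s^T\Big(\sum_iK_i\Big)s+\sum_i\tau_i^TH_i\tau_i,$$

so $\mathcal H\succ0$. Write $e=e'+e''$, where $e'=(0,\tau_1,\dots,\tau_n)$ and $e''=(s,-L_1s,\dots,-L_ns)$. Since $H_i\succeq\lambda_iA_i\succeq\lambda_iI$,

$$\|e'\|_{\mathcal A}^2\le\lambda_{\min}^{-1}e^T\mathcal He,\qquad \|Z_0e'\|^2\le(\max_iW_i/\lambda_i)\,e^T\mathcal He.$$

Since $\|L_i\|\le W_i/\lambda_i$,

$$\|e''\|_{\mathcal A}^2\le\|Z_0e''\|^2\le Rk\|s\|^2\le R\,e^T\mathcal He.$$

The triangle inequality gives (2.4) and the right half of (2.3). The left half follows by testing $\theta$ on vectors with $s=0$ and a single nonzero $t_i$. ∎

For comparison we use a *nested* iteration of a familiar kind (see, e.g., [AtiW03]). Given $\beta$, it computes foot points $u_i$ for all the data and sets

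$$\beta_+=\beta-\omega M^{-1}g,\qquad M=\sum_i\frac{f_\beta f_\beta^T}{1+\|f_u\|^2},\qquad g=\sum_i\phi_\beta,\tag{2.5}$$

with the terms evaluated at $(u_i,\beta,z_i)$. Here $-M^{-1}g$ is the $s$ part of (2.1) with $\alpha=0$. The additional work consists of $n$ independent global minimizations in $m$ variables.

## 3. Large Sample Convergence Analysis

Let

$$\psi(\beta,z)=\min_u\phi(u,\beta,z),\qquad \Psi_n(\beta)=\sum_i\psi(\beta,z_i),\qquad\Psi(\beta)=\mathbb E\,\psi(\beta,z).$$

Let $\lambda(\beta,z)\ge0$ be the least value of $\lambda(u,\beta,z)$ over the foot points of $z$. We make three assumptions.

**(A1)** The set $B\subset R^p$ is compact and convex. The function $f$ is $C^\infty$, and its derivatives of order at most two grow at most polynomially in $u$, uniformly on $B$. The $z_i$ are independent, with a common continuous density $q$ having support $\Omega$ and finite moments of all orders.

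**(A2)** $\Psi$ has a unique minimizer $\beta_*$ over $B$, and it is interior. Near $\beta_*$ the function $\Psi$ is $C^3$, and $\Gamma=\nabla^2\Psi(\beta_*)\succ0$. Also $\mathbb E[f_\beta f_\beta^T/(1+\|f_u\|^2)]\succ0$, evaluated at the foot points for $\beta_*$.

**(A3)** Let $\Sigma=\{z\in\Omega:\lambda(\beta_*,z)=0\}$.

- (i) For $\beta$ near $\beta_*$, $\lambda(\beta,z)$ is uniformly bounded away from zero for $z\in\Omega$ outside a fixed bounded set.
- (ii) Each $z\in\Sigma$ has a single foot point. In suitable smooth coordinates $w=(w_1,w')$ near it, $\phi(\cdot,\beta_*,z)$ is a constant plus $w_1^4/4+\|w'\|^2/2$.
- (iii) $q$ is positive at some point of $\Sigma$.

For $m=1$, condition (ii) says that the curvature has a nondegenerate maximum at the foot point and that the osculating circle touches the curve nowhere else. We do not assume that $\beta_*$ is the parameter that generated the data.

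From now on $\hat\eta$ is a global minimizer of $F$ subject to $\beta\in B$. "With high probability" means with probability tending to 1. Positive constants $c,C$ may change from line to line but do not depend on $n$, and $\asymp$ denotes equality up to such constants.

Two consequences of (A1) will be used repeatedly. First, a foot point satisfies $\|u-x\|\le|f(x;\beta)-y|$. Hence there is a function $W(z)=C(1+\|z\|)^C$ that bounds $1+\|\nabla f\|^2$ and the derivatives of $\phi$ up to order two, for all parameters in $B$, at every $u$ that is a foot point for some parameter in $B$. We take $W_i=W(z_i)$. The function $\psi(\cdot,z)$ is $W(z)$-Lipschitz, and for any foot point $u$ at $\beta$,

$$\psi(\beta',z)\le\psi(\beta,z)+\phi_\beta(u,\beta,z)^T(\beta'-\beta)+W(z)\|\beta'-\beta\|^2.\tag{3.1}$$

Second, the distance to a closed set is differentiable almost everywhere. So almost every $z$ has a single foot point $u_*(z)$ for $\beta_*$, and its foot points tend to $u_*(z)$ as $\beta\to\beta_*$. Dominated convergence and the law of large numbers then give an *averaging principle*. Suppose $k(u,\beta,z)$ is continuous in $(u,\beta)$ at $(u_*(z),\beta_*)$ for almost every $z$, and is dominated by an integrable function of $z$, both there and at the foot points considered. Then for each $\epsilon>0$ there is $r>0$ such that, with high probability,

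$$\Big\|n^{-1}\sum_ik(u_i,\beta,z_i)-\mathbb E\,k(u_*,\beta_*,z)\Big\|\le\epsilon\quad\text{whenever }\|\beta-\beta_*\|\le r.$$

Lemmas 3.1 and 3.2 describe the set where $\lambda$ is small. Lemma 3.3 locates $\hat\beta$ more accurately than the width of that set, and Lemma 3.4 uses this to remove the dependence between $\hat\beta$ and the critical data.

**Lemma 3.1.** Let $w$ be a global minimizer of $Q(v)=v^4/4+av^2/2-bv$, and put $\mu(a,b)=3w^2+a$. Then $\mu$ is well defined, $\mu\ge2w^2$, and $\mu\asymp|a|+|b|^{2/3}$. The set $\{\mu\le t\}$ has area $(2\sqrt2/5)t^{5/2}$. For each $\epsilon>0$ there is $C_\epsilon$ such that

$$\mu(a+a',b+b')\le(1+\epsilon)\mu(a,b)+C_\epsilon(|a'|+|b'|^{2/3}).\tag{3.2}$$

**Proof.** If $w$ is stationary, then $b=w^3+aw$ and

$$Q(v)-Q(w)=\tfrac14(v-w)^2\left[(v+w)^2+2(w^2+a)\right].$$

Thus $w$ is a global minimizer exactly when $3w^2+a\ge2w^2$. A second minimizer can occur only in the case of equality, and it is then $-w$. It follows that $\mu$ is well defined and continuous, and vanishes only at the origin. The identity $\mu(ta,t^{3/2}b)=t\mu(a,b)$ now gives $\mu\asymp|a|+|b|^{2/3}$.

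The map $(w,\mu)\mapsto(a,b)=(\mu-3w^2,\ \mu w-2w^3)$ is injective on $\mu>2w^2$ and has Jacobian $-\mu$. The area is therefore $\int_0^t\mu\sqrt{2\mu}\,d\mu$.

For (3.2), the case $\mu(a,b)=0$ is immediate, and otherwise we scale so that $\mu(a,b)=1$. Small $(a',b')$ are covered by uniform continuity, and all others by the upper bound on $\mu$. ∎

**Lemma 3.2.** Assume (A1)–(A3). There is a function $\varrho:\Omega\to[0,1]$, equal to 1 outside a bounded set, such that the following hold for $\beta,\beta'$ near $\beta_*$ and $z\in\Omega$.

(a) $\lambda(\beta,z)\ge c\varrho(z)-C\|\beta-\beta_*\|$, and $\Pr(\varrho\le t)\le Ct^2$.

(b) For each $\epsilon>0$, if $\lambda(\beta,z)$ and $\|\beta'-\beta\|$ are small enough, then every foot point $u'$ for $\beta'$ satisfies

$$\lambda(u',\beta',z)\le(1+\epsilon)\lambda(\beta,z)+C_\epsilon\|\beta'-\beta\|^{2/3}.$$

(c) As $(\beta,t)\to(\beta_*,0^+)$, the ratio $\Pr(\lambda(\beta,z)\le t)/t^{5/2}$ tends to a limit $\Lambda\in(0,\infty)$. For $m=1$,

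$$\Lambda=\frac{4\sqrt3}{5}\sum_{z\in\Sigma}\frac{q(z)}{\sqrt{\kappa|\kappa''|}},\tag{3.3}$$

where $\kappa$ is the curvature at the foot point and $\kappa''$ is its second derivative in arc length.

**Proof.** Fix $z^\circ\in\Sigma$. We use the versality theorem [ArnGV85, §8]. It states that a smooth family of functions containing the germ in (A3)(ii) can locally be written as

$$\phi=\phi_0+w_1^4/4+aw_1^2/2-bw_1+\|w'\|^2/2.\tag{3.4}$$

Here $u\mapsto w$ is a change of coordinates depending smoothly on the parameters $(\beta,z)$, and $\phi_0,a,b$ are smooth functions of those parameters, with $a=b=0$ at $(\beta_*,z^\circ)$. Since $z^\circ$ has a single foot point, the foot points for nearby $(\beta,z)$ are exactly the minimizers of (3.4). We call such a neighborhood a chart.

We claim that $z\mapsto(a,b)$ has rank two. Let $\gamma(w_1)$ be the curve $w'=0$ on the model surface at $(\beta_*,z^\circ)$. Differentiating (3.4) in $z$ gives

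$$z^\circ-\gamma(w_1)=\nabla_z\phi_0+\tfrac12w_1^2\nabla_za-w_1\nabla_zb+O(w_1^3).$$

Thus $\nabla_zb=\gamma'(0)$ and $\nabla_za=-\gamma''(0)$. Since $\frac12\|\gamma-z^\circ\|^2$ is a constant plus $w_1^4/4$, at $w_1=0$ we have

$$(\gamma-z^\circ)^T\gamma'=0,\qquad(\gamma-z^\circ)^T\gamma''=-\|\gamma'\|^2\ne0.$$

The two gradients are therefore independent. After shrinking the chart, we may use $(a,b,\zeta)$, with $\zeta\in R^{m-1}$, as coordinates for $z$.

In the coordinates $w$, the Hessian at a foot point is $\mathrm{diag}\{\mu,I\}$, and $A$ becomes the metric of the surface. Hence, uniformly in the chart,

$$\lambda\asymp\mu,\qquad\lambda=(1+o(1))\,\mu/\chi\quad\text{as }\mu\to0,\tag{3.5}$$

where $\chi(\beta,z)>0$ is the $(1,1)$ entry of that metric at $w=0$.

The function $\lambda(\beta,z)$ is lower semicontinuous. By (A3)(i), $\Sigma$ is therefore compact, and $\lambda\ge c$ on $\Omega$ outside any given neighborhood of $\Sigma$ once $\beta$ is close enough to $\beta_*$. Cover $\Sigma$ by finitely many charts. Let $\varrho(z)$ be the least of 1 and the values of $|a|+|b|$ at $(\beta_*,z)$ in the charts containing $z$. Lemma 3.1, the rank statement and (3.5) give (a). Part (b) follows from (3.2) and (3.5).

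For (c), take a partition of unity near $\Sigma$. In each chart let $\tilde q(a,b,\zeta;\beta)$ be the corresponding part of the density in the new coordinates. It is continuous with compact support. Substituting $(ta,t^{3/2}b)$ for $(a,b)$ and using dominated convergence, we find that the chart contributes

$$\frac{2\sqrt2}{5}\int\tilde q(0,0,\zeta;\beta_*)\,\chi^{5/2}\,d\zeta$$

to the limit. The sum is positive by (A3)(iii).

For $m=1$ we have $\chi=\|\gamma'\|^2$ and $|\det(\nabla_za,\nabla_zb)|=\kappa\|\gamma'\|^3$. By the Frenet equations, the fourth derivative of $\phi$ in arc length at the foot point is $|\kappa''|/\kappa$. Comparison with $w_1^4/4$ gives $\|\gamma'\|^4=6\kappa/|\kappa''|$, and (3.3) follows. ∎

**Lemma 3.3.** Assume (A1) and (A2). Put $g_i=\phi_\beta(u_*(z_i),\beta_*,z_i)$ and

$$\bar\beta=\beta_*-\Gamma^{-1}n^{-1}\sum_ig_i.$$

With high probability, for all $\beta\in B$ and $\xi=\beta-\bar\beta$,

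$$\left|\Psi_n(\beta)-F(\hat\eta)-\tfrac n2\xi^T\Gamma\xi\right|\le n^{-2/9}(1+n\|\xi\|^2)+Cn\|\xi\|^3,\tag{3.6}$$

$$\Psi_n(\beta)-F(\hat\eta)\ge cn\|\xi\|^2-n^{-2/9}.\tag{3.7}$$

Moreover $\|\bar\beta-\beta_*\|=O_P(n^{-1/2})$, and with high probability $\|\hat\beta-\bar\beta\|\le Cn^{-11/18}$.

**Proof.** Taking expectations in (3.1) at the interior minimizer $\beta_*$ shows that $\mathbb Eg_i=0$. This gives the bound on $\bar\beta-\beta_*$. For $h=\beta-\beta_*$ put

$$D_i(h)=\psi(\beta,z_i)-\psi(\beta_*,z_i)-g_i^Th.$$

Then $|D_i|\le2W_i\|h\|$, $D_i\le W_i\|h\|^2$, and $\mathbb ED_i=\Psi(\beta)-\Psi(\beta_*)\ge0$. The last two facts imply $\mathbb E|D_i|\le2\mathbb ED_i^+\le C\|h\|^2$.

Let $\iota=1/200$. With high probability all $W_i\le n^\iota$ and $\|\bar\beta-\beta_*\|\le n^{\iota-1/2}$. Replacing $D_i$ by zero where $W_i>n^\iota$ changes its mean by $O(n^{-2})$ and leaves a variance of at most $Cn^\iota\|h\|^3$. Apply Bernstein's inequality on an $n^{-2}$-net of $B$, and the Lipschitz bound between net points. With high probability, for all $h$,

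$$\Big|\sum_iD_i(h)-n(\Psi(\beta)-\Psi(\beta_*))\Big|\le n^{2\iota}\left[(n\|h\|^3)^{1/2}+\|h\|\right]+n^{-1/2}.$$

Since $\|h\|\le\|\xi\|+n^{\iota-1/2}$, the right side is at most

$$Cn^{4\iota-1/4}(1+n\|\xi\|^2)=o(n^{-2/9})(1+n\|\xi\|^2).$$

Now expand $\Psi$ to second order about $\beta_*$ and complete the square. This proves (3.6) with $o(n^{-2/9})$ in place of $n^{-2/9}$, and with $F(\hat\eta)$ replaced by

$$c_n=\Psi_n(\beta_*)-\tfrac n2(\bar\beta-\beta_*)^T\Gamma(\bar\beta-\beta_*).$$

The same version of (3.7) follows in a small fixed neighborhood of $\beta_*$. Outside that neighborhood it holds because $\Psi-\Psi(\beta_*)\ge c$, while all the random terms are $o(n)$.

These two versions give $\min_B\Psi_n=c_n+o(n^{-2/9})$. As $\min_B\Psi_n=F(\hat\eta)$, (3.6) and (3.7) follow. Finally, take $\beta=\hat\beta$ in (3.7). ∎

**Lemma 3.4.** Assume (A1)–(A3). For every $t>0$, $\Pr(n^{2/5}\lambda_{\min}>t)\to\exp(-\Lambda t^{5/2})$.

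**Proof.** Let $U=\{\varrho\le n^{-1/3}\}$. By Lemma 3.2(a) and (c),

$$cn^{-5/6}\le\Pr(U)\le Cn^{-2/3}.$$

The number $n_U$ of data in $U$ thus satisfies $n_U/(n\Pr(U))\to1$ in probability. Define $\tilde\beta$ as $\bar\beta$ was defined, but omit the terms with $z_i\in U$. Since $W$ is bounded on $U$, we have $\|\tilde\beta-\bar\beta\|=O_P(n^{-2/3})$. Lemma 3.3 then gives

$$\|\hat\beta-\tilde\beta\|^{2/3}=O_P(n^{-11/27})=o_P(n^{-2/5}).\tag{3.8}$$

Condition on which data lie in $U$ and on the values of all the others. This fixes $\tilde\beta$ and the set

$$V=\{z\in\Omega:\lambda(\tilde\beta,z)\le tn^{-2/5}\}.$$

The data in $U$ remain independent, with law $\Pr(\cdot\mid U)$. With high probability $\|\tilde\beta-\beta_*\|\le n^{-2/5}$, and then $V\subset U$ by Lemma 3.2(a). The conditional probability that $V$ contains no data point is then

$$\big(1-\Pr(V)/\Pr(U)\big)^{n_U}.$$

By Lemma 3.2(c), this tends in probability to $\exp(-\Lambda t^{5/2})$. So the lemma holds for $\tilde\lambda=\min_i\lambda(\tilde\beta,z_i)$ in place of $\lambda_{\min}$.

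By Lemma 3.2(b) and (3.8), $\lambda_{\min}\le(1+\epsilon)\tilde\lambda+o_P(n^{-2/5})$. In particular $\lambda_{\min}$ is small, so the same argument applies with the two exchanged. Since $\epsilon$ is arbitrary, the result follows. ∎

**Theorem 3.5.** Assume (A1)–(A3). With high probability $\mathcal A$ and $\mathcal H$ are positive definite. Furthermore $\theta/\lambda_{\min}\to1$ in probability, and for every $t>0$,

$$\lim_{n\to\infty}\Pr(n^{2/5}\theta>t)=\exp(-\Lambda t^{5/2}),$$

with $\Lambda$ as in Lemma 3.2(c).

**Proof.** All estimates below hold with high probability. By Lemma 3.3, $\hat\beta$ is interior, so $\hat\eta$ is stationary. The Schur complement of the $u$ block of $\mathcal A$ is the matrix $M$ of (2.5). It is positive definite by (A2) and the averaging principle, so $\mathcal A\succ0$.

Lemmas 3.3 and 3.4 give $\|\hat\beta-\beta_*\|=o_P(\lambda_{\min})$. Lemma 3.2(a) therefore yields

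$$\lambda_i\ge c\varrho(z_i)\quad\text{for all }i.\tag{3.9}$$

It also shows that $W^3\varrho^{-3/2}$ is integrable. Since $\|K_i\|\le CW_i^2/\varrho(z_i)$, the averaging principle gives $n^{-1}\sum_iK_i\to\bar K=\mathbb E\,K(u_*,\beta_*,z)$ in probability.

We claim that $\bar K\succeq\Gamma$. For almost every $z\in\Omega$ the foot point is unique and nondegenerate. Then $\psi(\cdot,z)$ is smooth near $\beta_*$, with Hessian $K$. The quotients $2D_1(\epsilon h)/\epsilon^2$ are bounded above by $2W_1\|h\|^2$, so Fatou's lemma gives $h^T\Gamma h\le h^T\bar Kh$.

Proposition 2.2 thus applies with $k=cn$. By (3.9) and the law of large numbers,

$$R\le C+\frac{C}{n\lambda_{\min}^{1/2}}\sum_iW_i^3\varrho(z_i)^{-3/2}\le C\lambda_{\min}^{-1/2}.\tag{3.10}$$

Now (2.3) gives $1\le(\lambda_{\min}/\theta)^{1/2}\le1+C\lambda_{\min}^{1/4}$, and Lemma 3.4 completes the proof. ∎

**Corollary 3.6.** Assume (A1)–(A3). With high probability,

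$$\frac{\nu}{12\,\theta}\le N\le\frac{C}{\theta},$$

and the upper bound is achieved with a fixed diagonal scaling. In particular, $N/n^{2/5}$ is bounded away from zero and infinity in probability.

**Proof.** Where $\varrho(z_i)<1$ we have $W_i\le C$. Elsewhere (3.9) gives $W_i/\lambda_i\le Cn^{1/200}$ with high probability. Hence $\max_iW_i/\lambda_i\le C/\lambda_{\min}$. By (2.4) and (3.10), $\mathcal H\succeq c\theta Z_0^2$. Apply Proposition 2.1. ∎

For fixed $m$ and $p$ a step costs order $n$ operations, so the local worst case work per halving has order $n^{7/5}$. The points of $\Sigma$ are responsible for this. If $\Sigma$ is empty and (A3)(i) holds, then $\lambda_{\min}\ge c$ and $R\le C$ in the argument above, and $\theta$ stays bounded away from zero.

The neighborhood in the definition of $N$ depends on the data, and the starting point is the worst one. We now show that the slowdown also occurs from an ordinary start, at a distance that need not shrink with $n$. Write $E_k=E(\eta_k)$.

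**Theorem 3.7.** Assume (A1)–(A3) with $m=1$. Let $z^\circ\in\Sigma$ have foot point $u^\circ$ and $q(z^\circ)>0$. Fix a unit vector $v$ with $\phi_{u\beta}(u^\circ,\beta_*,z^\circ)v\ne0$. There are $c,h_0>0$ such that, with high probability, the following holds for all $h$ with $n^{-3/5}\log n\le h\le h_0$.

Let $\eta_0$ consist of $\beta_0=\hat\beta+hv$ and foot points for $\beta_0$. Take any steps (2.1), with any $\alpha_k\ge0$ and any diagonal $Z_k$, that do not increase $F$ and keep $\beta_k$ in $B$. Then $E_0\asymp nh^2$, and

$$E_k\ge c\,k^{-3/2}E_0\qquad\text{for }1\le k\le c\,h^{-2/3}.$$

**Proof.** Since $n^{-2/9}=o(nh^2)$, Lemma 3.3 gives $E_0\asymp nh^2$. Since $F(\eta_k)\ge\Psi_n(\beta_k)$, it also gives

$$n\|\beta_k-\hat\beta\|^2\le CE_k+o(nh^2).\tag{3.11}$$

In particular, $\beta_k-\hat\beta$ and the steps $s_k$ are $O(h)$.

Take a chart at $z^\circ$ so small that $q$ and $|\phi_{u\beta}v|$ are bounded below on it. For $C_1h^{2/3}\le\rho\le\rho_0$, with $C_1$ large and $\rho_0$ small, consider the box

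$$\rho\le a(\hat\beta,z)\le2\rho,\qquad|b(\hat\beta,z)|\le\rho^{3/2}.\tag{3.12}$$

With high probability every such box contains at least $cn\rho^{5/2}$ data points. To see this, apply Chernoff's bound to slightly smaller boxes indexed by an $n^{-2}$-net of pairs $(\beta,\rho)$. The union bound succeeds because $n\rho^{5/2}\ge(\log n)^{5/3}$.

Fix a data point $z$ in the box. Write $u_k$ for its iterates and $\hat u$ for its foot point at $\hat\beta$. In (3.4), taken at $\hat\beta$, we have $|\hat w|\le\rho^{1/2}$ and

$$w^3+aw-b=(w-\hat w)(w^2+w\hat w+\hat w^2+a).$$

Thus $|\phi_u(u,\hat\beta,z)|\ge c\rho|u-\hat u|$ throughout the chart, and $|\phi_u(u,\hat\beta,z)|\le C\rho|u-\hat u|$ when $|u-\hat u|\le\rho^{1/2}$.

Since $\phi_u(u_0,\beta_0,z)=0$, the mean value theorem gives $|\phi_u(u_0,\hat\beta,z)|\asymp h$. So $\Delta=|u_0-\hat u|$ is at most $Ch/\rho$, which is at most $\rho^{1/2}/2$ when $C_1$ is large. Both bounds on $\phi_u$ then apply, and $\Delta\asymp h/\rho$.

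The row of (2.1) belonging to this point is

$$(1+f_u^2+\alpha_kT_k^2)(u_{k+1}-u_k)=-\phi_u(u_k,\beta_k,z)-f_uf_\beta^Ts_k,$$

where $T_k$ is the corresponding entry of $Z_k$. As long as $|u_k-u_0|\le\Delta/2$, it follows that $|u_{k+1}-u_k|\le C\rho\Delta+Ch\le C'h$. By induction there is $c_2>0$ such that $|u_k-u_0|\le\Delta/2$ for all $k\le c_2/\rho$.

Fix such a $k$ and a small constant $\epsilon$. If $\|\beta_k-\hat\beta\|>\epsilon h$, then (3.11) gives $E_k\ge cnh^2$. Otherwise each point of the box satisfies

$$\phi(u_k,\beta_k,z)-\psi(\beta_k,z)\ge\phi(u_k,\beta_k,z)-\phi(\hat u,\beta_k,z)\ge c\rho\Delta^2-C\epsilon h\Delta\ge c'h^2/\rho.$$

Summing over the box gives $E_k\ge F(\eta_k)-\Psi_n(\beta_k)\ge cnh^2\rho^{3/2}$. The choice $\rho=\min(c_2,\rho_0)/k$ is allowed when $k\le ch^{-2/3}$, and it proves the theorem. ∎

**Theorem 3.8.** Assume (A1) and (A2), with $m$ arbitrary. There are $\omega\in(0,1]$, $h_0>0$ and $\vartheta<1$, independent of $n$, such that with high probability the nested iteration (2.5) satisfies

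$$E_k\le\vartheta^kE_0+Cn^{-2/9}$$

for all $k$, whenever $\|\beta_0-\hat\beta\|\le h_0$.

**Proof.** Here $E=\Psi_n(\beta)-F(\hat\eta)$. Work in a small ball $\|\beta-\beta_*\|\le r$. The averaging principle gives $cnI\preceq M\preceq CnI$ there, and $\|g\|\le Cn$. Summing (3.1) gives

$$\Psi_n(\beta+s)\le\Psi_n(\beta)+g^Ts+Cn\|s\|^2.\tag{3.13}$$

For small fixed $\omega$, therefore, $\beta_+\in B$ and $E_+\le E-c\|g\|^2/n$.

Next put $s=\epsilon\xi$ in (3.13), and apply (3.6) at $\beta$ and at $\beta+s$. This yields

$$\epsilon g^T\xi\ge\epsilon n\,\xi^T\Gamma\xi-Cn(\epsilon^2+\|\xi\|+n^{-2/9})\|\xi\|^2-2n^{-2/9}.$$

Choose $\epsilon$ small and then $r$ small. For large $n$ we obtain $g^T\xi\ge cn\|\xi\|^2-Cn^{-2/9}$, and hence

$$E\le C(n\|\xi\|^2+n^{-2/9})\le C'(\|g\|^2/n+n^{-2/9}).$$

Thus $E_+\le(1-c)E+Cn^{-2/9}$. If $h_0$ is small, then (3.7) and the decrease of $E$ keep all iterates in the ball, and the result follows by induction. ∎

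To compare the two methods, take the start of Theorem 3.7 with $h\ge n^{-2/5}$ small, and let $h\le\epsilon\le\frac12$. Reaching $E_k\le\epsilon E_0$ takes at least $c\epsilon^{-2/3}$ Levenberg-Marquardt steps. Since $n^{-2/9}=o(\epsilon E_0)$ in this range, it takes at most $C\log(1/\epsilon)$ nested steps.

## 4. Examples

The examples below are worked analytically, and we report no numerical experiments.

**Example 1.** The parabola is one of the curves used in [BogBS85] to motivate ODR. Let $f=\beta_1+\beta_2x+\beta_3x^2$, and let $B$ be a closed ball about $\beta^\circ$ contained in $\{\beta_3>0\}$. The true abscissa $x^\circ$ is a bounded random variable with at least three points in its support. Each observation is $(x^\circ,f(x^\circ;\beta^\circ))$ plus independent normal errors of variance $\varsigma^2$ in both coordinates.

**Proposition 4.1.** For every sufficiently small $\varsigma>0$, assumptions (A1)–(A3) hold. The set $\Sigma$ consists of the center of curvature $z^\circ$ at the vertex of the limiting parabola, and

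$$\Lambda=\frac{q(z^\circ)}{5\beta_{*3}^2}.$$

Theorem 3.7 applies to every $v$ that moves the axis to first order. Moreover, with high probability, *every* local minimizer of $F$ with $\beta\in B$ and $\mathcal A,\mathcal H\succ0$ has $N\ge c(n/\log n)^{2/5}$.

**Proof.** Assumption (A1) is clear, and $q>0$ everywhere. With the origin at the vertex and $\kappa=2\beta_3$,

$$\phi=\kappa^2u^4/8+(1-\kappa y)u^2/2-xu+\text{const}.$$

After a scaling of $u$, this is (3.4) globally. So $\Sigma=\{(0,1/\kappa)\}$, and (A3)(ii) and (iii) hold. Lemma 3.1 gives $H\ge\kappa^2u^2$ at a foot point, and $H\to\infty$ as $\|z\|\to\infty$. Since $A=1+\kappa^2u^2$, we have $\lambda\ge H/(1+H)$, which proves (A3)(i).

The value of $\Lambda$ follows from (3.3) and $|\kappa''|=3\kappa^3$. At the vertex, $\phi_{u\beta}v=-(v_2+2u^\circ v_3)/\kappa$. This is the derivative along $v$ of the axis position $u^\circ=-\beta_2/(2\beta_3)$.

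For (A2), write $\Psi_\varsigma$ for $\Psi$. As $\varsigma\to0$ it converges uniformly on $B$ to $\Psi_0$. The function $\Psi_0$ vanishes only at $\beta^\circ$, where its Hessian is $\mathbb E[f_\beta f_\beta^T/(1+f_u^2)]\succ0$. Both facts follow from the three support points.

All parabolas are similar, so $\psi(\beta,z)=\kappa^{-2}\psi_1(\kappa(z-o_\beta))$, where $o_\beta$ is the vertex and $\psi_1$ belongs to $y=x^2/2$. Split $\psi_1$ by a smooth compactly supported cutoff that equals 1 near the normalized true points and is supported where $\psi_1$ is smooth. The first part contributes a smooth function converging to $\Psi_0$ in $C^2$ near $\beta^\circ$. In the second part, change variables so that $\beta$ appears only in the normal density and in powers of $\kappa$. This contribution is also smooth. Its derivatives are $O(\varsigma^{-C}e^{-c/\varsigma^2})$, because its domain stays a fixed distance from the true points.

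Hence, for small $\varsigma$, the function $\Psi_\varsigma$ is smooth and strongly convex near $\beta^\circ$ and has its unique minimizer there. The last condition of (A2) holds because $f_\beta=(1,u,u^2)^T$ and the foot points have infinite support.

Finally, take $\rho=C(\log n/n)^{2/5}$ with $C$ large. The net argument used for (3.12) shows that, with high probability, the box contains a data point for every $\beta\in B$. Since $a>0$ there, $\phi$ has only one stationary point in $u$, and at it $\lambda\le C'\rho$. Testing on that coordinate gives $\theta\le C'\rho$ at each local minimizer in question. Proposition 2.1 completes the proof. ∎

For this model a foot point is found by solving a cubic. A nested step therefore costs order $n$ operations, as a Levenberg-Marquardt step does.

**Example 2.** The assumptions can be met for every $m$. Let $f=\beta+\frac12\sum_j\kappa_jx_j^2$, with $\kappa_1>\kappa_j>0$ for $j\ge2$. At $\beta=0$ and $z^\circ=(0,1/\kappa_1)$,

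$$\phi=\text{const}+\tfrac12\sum_j(1-\kappa_j/\kappa_1)u_j^2+\tfrac18\Big(\sum_j\kappa_ju_j^2\Big)^2.$$

This has a single minimizer, of the type in (A3)(ii). Let $B$ be a short interval about 0, and take $q=(1-\epsilon)q_0+\epsilon q_1$. Here $q_0$ is a smooth density supported very near the vertex, and $q_1$ is a smooth density supported in the chart at $z^\circ$, with $q_1(z^\circ)>0$. Since $\beta$ acts by translation, $\Psi$ is smooth. For small $\epsilon$ it is strongly convex on $B$ with its minimizer near 0, and (A1)–(A3) follow.

The results have three limitations. First, they are asymptotic, and the constant matters. The limit law puts the median of $1/\theta$ near $(\Lambda n/\log2)^{2/5}$, and in Example 1 the constant $\Lambda$ is exponentially small in $(\kappa\varsigma)^{-2}$. In the original units, with error standard deviations $\sigma_x,\sigma_y$ and weight $\sigma=\sigma_y/\sigma_x$, we have $\kappa\varsigma=|f''|\sigma_x^2/\sigma_y$. The effect should therefore be looked for at sharp peaks with uncertain abscissas.

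Second, (A1) excludes models with poles. Third, Corollary 3.6 and Theorem 3.7 concern starts near the solution. We have not determined the length of a complete run from the customary start $\delta=0$, which may end at a different local minimizer.
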